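\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On the Exact Non-Null Distribution of the\\ Scaled Largest Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
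The exact distribution of the scaled largest eigenvalue of a complex Wishart matrix is known in all dimensions when the mean is zero and the covariance is the identity. We remove both assumptions and treat every ordered eigenvalue. For zero mean and any positive definite covariance, the distribution function is piecewise a finite sum of rational functions, with all coefficients in closed form. For a mean of rank $r$ it is an explicit integral over the $r\times r$ unitary group. For $r=1$ and any covariance, this integral is a finite sum of integer powers of the signal-to-noise ratio times exponentials. We also prove two limits to simplification. For almost all covariances, the degree of the rational pieces grows exponentially with the smaller dimension. The finite form for $r=1$ fails for every mean of higher rank whose largest singular value is simple.
\end{abstract}

\section{Introduction}\label{sec:intro}

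Many tests on multivariate data compare the eigenvalues of a Wishart matrix with a noise level estimated from the same data. The basic statistic of this kind is the Scaled Largest Eigenvalue (SLE), the largest eigenvalue divided by the average eigenvalue. In statistics it is used to test for interaction in two-way tables~\cite{JG} and for equality of population eigenvalues~\cite{Davis,SKC}. In array processing and spectrum sensing it is the generalized likelihood ratio statistic for one source in noise of unknown power~\cite{BS,Bianchi}. The null distribution of the SLE fixes the threshold of such a test. The detection probability, and the false alarm probability in correlated noise, require the distribution for correlated or non-central data. This paper derives that distribution for complex data of any dimensions.

Section~\ref{sec:def} sets up the model and reviews earlier work. Section~\ref{sec:main} derives the Cumulative Distribution Function (CDF) and its coefficients, first for zero mean and then for arbitrary mean, and examines how far the results can be simplified. Section~\ref{sec:num} gives examples and Section~\ref{sec:conc} concludes.

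\section{Definitions, Prior Results and Contributions}\label{sec:def}

Let $K,N\geq2$ and let $\bG$ be a $K\times N$ matrix of independent circular complex Gaussian entries with zero mean and unit variance. For a fixed $K\times N$ matrix $\bM$ and a positive definite $\bS=\bA^{-1}$, put
\begin{equation}\label{eq:model}
\bX=\bM+\bS^{1/2}\bG,\qquad \bR=\bX\bX^{\dag}.
\end{equation}
With $\lambda_1\geq\dots\geq\lambda_K$ the eigenvalues of the Wishart matrix $\bR$, define
\begin{equation}
U_\ell:=\frac{\lambda_\ell}{\tr\bR},\qquad 1\leq\ell\leq\min(K,N).
\end{equation}
The SLE is $KU_1$. The null case is $\bM=\mathbf{0}$, $\bS=\bI$.

For zero mean we work in the larger class of generalized Wishart matrices~\cite{BP,DW}. There the entries of $\bX$ are independent, zero-mean, circular complex Gaussian, with
\begin{equation}\label{eq:gen}
E|x_{ij}|^2=\frac{1}{a_i+b_j},\qquad a_i+b_j>0 .
\end{equation}
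By unitary invariance, the eigenvalues in~(\ref{eq:model}) with $\bM=\mathbf{0}$ are covered by taking $b=0$ and letting $a_1,\dots,a_K$ be the eigenvalues of $\bA$.

The null case is well understood. Davis~\cite{Davis} linked the laws of $U_\ell$ and $\lambda_\ell$ by a Laplace transform; see also~\cite{SKC,Vivo}. Wei, Tirkkonen, Dharmawansa and McKay~\cite{WTDM} started from the expansion
\begin{equation}\label{eq:lam}
f_{\lambda_1}(x)=\sum_{k=1}^{K}\e^{-kx}\sum_j c_{k,j}x^j,\qquad K\leq N,
\end{equation}
of the density of $\lambda_1$. By a Mellin transform they expressed the SLE distribution as a piecewise polynomial in terms of the $c_{k,j}$, and they obtained these coefficients in closed form for $K\leq4$. Exact null expressions also appear in~\cite{Kortun}. Forrester and Kumar later gave efficient recursions for the coefficients, which extend to other Dyson indices and to other ordered eigenvalues~\cite{FK19,FK24}.

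These null results rest on the independence of $U_\ell$ and $\tr\bR$, which is not available for general $\bM$ and $\bS$. The finite non-null formulas known to us concern the SLE of correlated central matrices with $K=2$~\cite{Kortun}. For the \emph{smallest} eigenvalue, the ratio to the trace has been treated for $\bS=\bI$ with a rank-one mean~\cite{Dh}, and for zero mean with a single spike in $\bS$~\cite{DDC}. For the SLE with general $K$, detection performance has been studied through asymptotics and approximations~\cite{Bianchi,WT}. When correlation and a rank-one mean are both present, series for the unscaled extreme eigenvalues were derived in~\cite{DM} for particular dimensions.

Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:central} gives the CDF of every $U_\ell$ in model~(\ref{eq:gen}) as an explicit finite sum. It holds for all $K$ and $N$, including $K>N$, and allows repeated parameters. It therefore covers every central complex Wishart matrix. Its null specialization is the result of~\cite{WTDM}, now with a closed form for $c_{k,j}$ for every $K$.
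\item Theorem~\ref{thm:noncentral} gives the CDF for arbitrary $\bM$ and $\bS$. For a rank-one mean it is a finite sum of elementary terms. This yields the exact detection probability for one deterministic source in noise with any spatial covariance.
\item Propositions~\ref{prop:degree} and~\ref{prop:rank} show that, for generic parameters, the large degree in the first result and the rank restriction in the finite form of the second cannot be avoided.
\end{itemize}
In place of independence we use inclusion--exclusion, which reduces the problem to integrals over simplicial cones. As in~\cite{Davis}, a Laplace transform in the trace is involved. Here it is only evaluated and differentiated at explicit points, and is never inverted.

\section{The SLE Distribution}\label{sec:main}

\subsection{Exact Distribution}

Let $\mathcal{N}(x)$ be the number of eigenvalues of $\bR$ that exceed $x$. For $0<u<1$ define the binomial moments
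\begin{equation}
S_k(u):=E\binom{\mathcal{N}(u\tr\bR)}{k}.
\end{equation}
The event $U_\ell>u$ is the event $\mathcal{N}(u\tr\bR)\geq\ell$. The inclusion--exclusion formula~\cite[Ch.~IV]{Feller} thus gives, for any mean and covariance,
\begin{equation}\label{eq:IE}
P(U_\ell>u)=\sum_{k=\ell}^{\min(K,N)}(-1)^{k-\ell}\binom{k-1}{\ell-1}S_k(u).
\end{equation}
Clearly $S_k(u)=0$ if $ku\geq1$. From now on we assume
\[
1\leq k\leq\min(K,N),\qquad t:=1-ku>0 .
\]

Suppose for the moment that $K\leq N$, and let $f$ be the symmetric joint density of the unordered eigenvalues on $\mathbb{R}_+^K$. Write $|y|=\sum_l y_l$, and let $\mathbf{1}_k\in\mathbb{R}^K$ consist of $k$ ones followed by zeros. By symmetry, $S_k(u)$ is $\binom Kk$ times the integral of $f$ over the cone on which the first $k$ coordinates of $\lambda$ exceed $u|\lambda|$. The linear map $y=\lambda-u|\lambda|\mathbf{1}_k$ has determinant $t$ and inverse $\lambda=y+(u/t)|y|\mathbf{1}_k$. It takes this cone onto $\mathbb{R}_+^K$, so
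\begin{equation}\label{eq:Sint}
S_k(u)=\frac1t\binom Kk\int_{\mathbb{R}_+^K}f\Big(y+\frac ut|y|\mathbf{1}_k\Big)\dd y .
\end{equation}
We compare this with a quantity in which the threshold is not random. For $x,s\geq0$ let
\begin{equation}\label{eq:Hint}
H_k(x,s):=E\left[\e^{-s\tr\bR}\binom{\mathcal{N}(x)}{k}\right]
=\e^{-ksx}\binom Kk\int_{\mathbb{R}_+^K}f(y+x\mathbf{1}_k)\,\e^{-s|y|}\dd y .
\end{equation}
Assume that $f$ is a finite linear combination of functions $\prod_l\lambda_l^{n_l}\e^{-\nu_l\lambda_l}$, with integers $n_l\geq0$ and $\nu_l>0$. Then there is a finite expansion
\[
\binom Kk f(y+x\mathbf{1}_k)=\sum_{\gamma,m}x^m\e^{-\gamma x}\phi_{\gamma,m}(y),
\]
where each $\phi_{\gamma,m}$ is a combination of the same type. Put $C_{\gamma,m}(s)=\int_{\mathbb{R}_+^K}\phi_{\gamma,m}(y)\e^{-s|y|}\dd y$. Inserting the expansion into~(\ref{eq:Hint}) and~(\ref{eq:Sint}) gives the pair of formulas
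\begin{equation}\label{eq:rule}
H_k(x,s)=\sum_{\gamma,m}x^m\e^{-(\gamma+ks)x}C_{\gamma,m}(s),\qquad
S_k(u)=\frac1t\sum_{\gamma,m}\Big(-\frac ut\Big)^{m}C_{\gamma,m}^{(m)}\Big(\frac{u\gamma}{t}\Big),
\end{equation}
where $C^{(m)}$ is the $m$th derivative. The functions $x^m\e^{-\gamma x}$ are linearly independent, so the $C_{\gamma,m}$ can be read off from any expansion of $H_k$ of this shape. The passage from $H_k$ to $S_k$ is linear and may be made term by term.

We now compute $H_k$ in model~(\ref{eq:gen}), first when the $a_i$ are distinct and the $b_j$ are distinct. Put $\Delta(a)=\prod_{i<i'}(a_{i'}-a_i)$ and $\Pi=\prod_{i,j}(a_i+b_j)$. For a $K\times N$ array $[F_{ij}]$, let $\mathcal{D}[F_{ij}]$ be the $N\times N$ determinant obtained by appending the rows $(b_j^{\,n})_{j=1}^N$, $n=0,\dots,N-K-1$. The Cauchy--Vandermonde determinant is
\begin{equation}\label{eq:CV}
\mathcal{D}\Big[\frac{1}{a_i+b_j}\Big]=\frac{\Delta(a)\Delta(b)}{\Pi}.
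\end{equation}

The joint eigenvalue density in this model is known~\cite{BP,DW}, and we recall its derivation. The density of $\bX$ is proportional to $\exp(-\tr\diag(a)\bX\bX^\dag-\tr\diag(b)\bX^\dag\bX)$. The singular value decomposition has Jacobian proportional to $\Delta(\lambda)^2\prod_l\lambda_l^{N-K}$. Each of the two unitary factors is integrated out by the Harish-Chandra--Itzykson--Zuber formula~\cite{IZ},
\[
\int_{\mathrm{U}(n)}\e^{-\tr\diag(a)\bV\diag(\lambda)\bV^\dag}\dd\bV=\mathrm{const}_n\,\frac{\det[\e^{-a_i\lambda_l}]}{\Delta(a)\Delta(\lambda)},
\]
where $\dd\bV$ always denotes Haar probability measure. In the integral over $\mathrm{U}(N)$, the last $N-K$ eigenvalues are zero. Its limiting value is a constant times $\mathcal{D}[\e^{-b_j\lambda_l}]/(\Delta(b)\Delta(\lambda)\prod_l\lambda_l^{N-K})$. Hence
\begin{equation}\label{eq:jpdf}
f(\lambda)\propto\det[\e^{-a_i\lambda_l}]\;\mathcal{D}[\e^{-b_j\lambda_l}],
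\end{equation}
which is of the type required for~(\ref{eq:rule}).

Expanding the first determinant and integrating row by row (Andr\'eief's identity) shows that $E\prod_l g(\lambda_l)$ is proportional to $\mathcal{D}[\int_0^\infty g(\lambda)\e^{-(a_i+b_j)\lambda}\dd\lambda]$ for bounded $g$. Take $g(\lambda)=\e^{-s\lambda}(1+\xi 1_{\{\lambda>x\}})$ and normalize with $g=1$. This gives
\begin{equation}\label{eq:gf}
\sum_{k=0}^K\xi^kH_k(x,s)=\mathcal{D}\Big[\frac{1+\xi\e^{-(a_i+b_j+s)x}}{a_i+b_j+s}\Big]\Big/\,\mathcal{D}\Big[\frac{1}{a_i+b_j}\Big].
\end{equation}

Below, $I\subseteq\{1,\dots,K\}$ and $J\subseteq\{1,\dots,N\}$ range over subsets of size $k$. We write
\begin{equation}
a_I=\sum_{i\in I}a_i,\qquad \Delta_I(a)=\prod_{i\in I,\;i'\notin I}(a_{i'}-a_i),\qquad
\mathcal{E}_{IJ}=(I\times J)\cup(I^c\times J^c),
\end{equation}
and similarly $b_J$ and $\Delta_J(b)$. The set $\mathcal{E}_{IJ}$ has $D_k=k^2+(K-k)(N-k)$ elements. To extract $\xi^k$ from~(\ref{eq:gf}), choose the rows $I$ that contribute the exponential, and apply the Laplace expansion along them, with column set $J$. The exponentials factor out of the minor on $I\times J$, leaving a Cauchy determinant. The complementary minor is of the form~(\ref{eq:CV}). Therefore
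\begin{equation}\label{eq:H}
H_k(x,s)=\Pi\sum_{I,J}\frac{\e^{-(a_I+b_J+ks)x}}{\Delta_I(a)\Delta_J(b)\prod_{(i,j)\in\mathcal{E}_{IJ}}(a_i+b_j+s)} .
\end{equation}
The sign is immediate for $I=J=\{1,\dots,k\}$. It follows for the other terms by relabelling rows and columns, which changes both determinants in~(\ref{eq:gf}) by the same sign. Applying~(\ref{eq:rule}) with $m=0$ yields
\begin{equation}\label{eq:product}
S_k(u)=t^{D_k-1}\,\Pi\sum_{I,J}\frac{1}{\Delta_I(a)\Delta_J(b)\prod_{(i,j)\in\mathcal{E}_{IJ}}\big(t(a_i+b_j)+u(a_I+b_J)\big)} .
\end{equation}
Transposing $\bX$ preserves the nonzero eigenvalues of $\bR$ and exchanges $(K,a)$ with $(N,b)$. The right side of~(\ref{eq:product}) is invariant under this exchange, so the formula also holds for $K>N$.

It remains to allow repeated parameters, which is necessary because $b=0$ for a Wishart matrix. We perturb along a line and take a constant term, a standard device for evaluating localization formulas~\cite{Barvinok,ES}. The denominator in~(\ref{eq:product}) is the product of a list $\mathcal{L}_{IJ}$ of $KN$ linear forms in $(a,b)$:
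\begin{equation}\label{eq:list}
\begin{gathered}
a_{i'}-a_i\quad(i\in I,\ i'\notin I),\qquad b_{j'}-b_j\quad(j\in J,\ j'\notin J),\\
t(a_i+b_j)+u(a_I+b_J)\quad\big((i,j)\in\mathcal{E}_{IJ}\big).
\end{gathered}
\end{equation}
Split this list into the forms $\mathcal{L}^0_{IJ}$ that vanish at the given $(a,b)$ and the remaining forms $\mathcal{L}^1_{IJ}$. Forms of the third kind are positive, so the splitting does not depend on $u$. Choose real vectors $\alpha,\beta$ that separate the ties in $a$ and in $b$, so that $L(\alpha,\beta)\neq0$ for $L\in\mathcal{L}^0_{IJ}$. The choice $\alpha_i=i$, $\beta_j=j$ always works.

For small $\epsilon\neq0$, formula~(\ref{eq:product}) applies at $(a+\epsilon\alpha,b+\epsilon\beta)$. The quantity $S_k/\Pi$ is a Gaussian integral of a bounded function, so it is continuous at $\epsilon=0$. Its value there is thus the sum of the constant Laurent coefficients in $\epsilon$ of the individual terms. These are given by the complete symmetric polynomials
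\[
h_m(z_1,\dots,z_n)=\sum_{i_1\leq\dots\leq i_m}z_{i_1}\cdots z_{i_m},\qquad
\prod_{i=1}^n\frac{1}{1-\epsilon z_i}=\sum_{m\geq0}h_m(z_1,\dots,z_n)\,\epsilon^m .
\]
We have proved the following result.

\begin{theorem}\label{thm:central}
In model~(\ref{eq:gen}), and in particular for every central complex Wishart matrix with positive definite covariance, $P(U_\ell>u)$ is given by~(\ref{eq:IE}). Here $S_k(u)=0$ for $ku\geq1$, while for $t=1-ku>0$,
\begin{equation}\label{eq:main}
S_k(u)=t^{D_k-1}\,\Pi\sum_{|I|=|J|=k}
\frac{h_{|\mathcal{L}^0_{IJ}|}\Big(-\dfrac{L(\alpha,\beta)}{L(a,b)}:L\in\mathcal{L}^1_{IJ}\Big)}
{\prod_{L\in\mathcal{L}^1_{IJ}}L(a,b)\ \prod_{L\in\mathcal{L}^0_{IJ}}L(\alpha,\beta)} .
\end{equation}
Thus the CDF of $U_\ell$, and by differentiation its density, is rational in $u$ between consecutive points of $\{0,1/\min(K,N),\dots,1/2,1\}$.
\end{theorem}

\subsection{Closed-form Coefficients}

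We spell out~(\ref{eq:main}) in two cases. First let $b=0$ and let the $a_i$ be distinct. We may take $\alpha=0$. With $p_{I,i}=(1-|I|u)a_i+ua_I$ and $m=k(N-k)$, we get
\begin{equation}\label{eq:distinct}
S_k(u)=\sum_{I}\frac{(-1)^m\,t^{D_k-1}(\det\bA)^N}{\Delta_I(a)\prod_{i\in I}p_{I,i}^{\,k}\prod_{i\notin I}p_{I,i}^{\,N-k}}
\sum_J\frac{1}{\Delta_J(\beta)}\,h_m\Big(\frac{t\beta_j+u\beta_J}{p_{I,i}}:(i,j)\in\mathcal{E}_{IJ}\Big).
\end{equation}

Next consider the null case $a_i=1$, $b_j=0$, with $K\leq N$, $\alpha_i=i$ and $\beta_j=j$. All $m_k=k(K+N-2k)$ differences in~(\ref{eq:list}) vanish, and the other $D_k=KN-m_k$ forms equal $1$. For $0\leq n\leq m_k$ define
\begin{equation}\label{eq:d}
d_{k,n}=(-1)^{m_k}\sum_{I,J}
\frac{\big(\sum_{i\in I}i+\sum_{j\in J}j\big)^n\;h_{m_k-n}\big(i+j:(i,j)\in\mathcal{E}_{IJ}\big)}
{\prod_{i\in I,\,i'\notin I}(i'-i)\ \prod_{j\in J,\,j'\notin J}(j'-j)},
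\end{equation}
and put $d_{k,n}=0$ for $n>m_k$. The generating function of the $h_m$ gives
\[
h_m(z_1+c,\dots,z_D+c)=\sum_{n=0}^m\binom{m+D-1}{n}c^n\,h_{m-n}(z_1,\dots,z_D).
\]
Using this identity, (\ref{eq:main}) becomes
\begin{equation}\label{eq:null}
S_k(u)=\sum_{n=0}^{m_k}\binom{KN-1}{n}d_{k,n}\,u^n(1-ku)^{KN-1-n}.
\end{equation}
The same constant-term argument applied to~(\ref{eq:H}) gives $H_k(x,0)=\e^{-kx}\sum_nd_{k,n}x^n/n!$. Since $P(\lambda_1\leq x)=1+\sum_{k\geq1}(-1)^kH_k(x,0)$, the coefficients in~(\ref{eq:lam}) are, for every $K\leq N$,
\begin{equation}\label{eq:c}
c_{k,j}=\frac{(-1)^k}{j!}\big(d_{k,j+1}-k\,d_{k,j}\big).
\end{equation}
Inserting~(\ref{eq:null}) into~(\ref{eq:IE}) with $\ell=1$ and differentiating recovers the density of~\cite{WTDM}. For computing large tables of null coefficients, the recursion of~\cite{FK19} remains preferable to~(\ref{eq:d}).

The sum over $J$ can also be avoided when computing with a general covariance. Let $K\leq N$ and $b=0$, and let $K_1,\dots,K_q$ be the multiplicities of the eigenvalues of $\bA$. Let $n_i$ be the number of $i'<i$ with $a_{i'}=a_i$. The confluent form of~(\ref{eq:jpdf}) is $f\propto\det[\lambda_l^{n_i}\e^{-a_i\lambda_l}]\det[\lambda_l^{N-j}]$; see~\cite{CWS}. Andr\'eief's identity now gives
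\begin{equation}\label{eq:det}
\sum_k\xi^kH_k(x,s)\propto\det\Bigg[\frac{n_{ij}!}{(a_i+s)^{n_{ij}+1}}\Big(1+\zeta_i\sum_{n=0}^{n_{ij}}\frac{(a_i+s)^nx^n}{n!}\Big)\Bigg]_{i,j=1}^K,
\end{equation}
where $n_{ij}=n_i+N-j$ and $\zeta_i=\xi\e^{-(a_i+s)x}$. The constant is fixed by $\xi=s=0$. Regard the $q$ different $\zeta_i$ as indeterminates and multiply row $i$ by $(a_i+s)^{K+N}$. The determinant becomes a polynomial of degrees at most $K_1,\dots,K_q$ in these indeterminates, and at most $K(K+N)$ in each of $x$ and $s$. It can be interpolated on a product grid, one variable at a time, after which~(\ref{eq:rule}) applies to each term. Hence $P(U_\ell>u)$ can be evaluated exactly with $\prod_{\nu}(K_\nu+1)$ times a polynomial in $K$ and $N$ arithmetic operations. For a fixed number of Gaussian sources in white noise, this cost is polynomial.

\subsection{Non-zero Mean}

We return to model~(\ref{eq:model}) and write $\varphi(\bR)=\binom{\mathcal{N}(u\tr\bR)}{k}$. For every complex $K\times K$ matrix $\bA$ with $\bA+\bA^\dag\succ0$, define
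\begin{equation}\label{eq:Psi}
\Psi_k(\bA):=\pi^{-KN}\int_{\mathbb{C}^{K\times N}}\varphi(\bX\bX^\dag)\,\e^{-\tr\bA\bX\bX^\dag}\dd\bX .
\end{equation}
This function is holomorphic in $\bA$. For Hermitian $\bA$ it equals the central $S_k(u)$ divided by $(\det\bA)^N$.

We first show that $\Psi_k$ is rational in the \emph{entries} of $\bA$. Let $\bA^{[k]}$ be the additive compound of $\bA$, which acts on $\wedge^k\mathbb{C}^K$ by
\[
v_1\wedge\dots\wedge v_k\mapsto\sum_lv_1\wedge\dots\wedge\bA v_l\wedge\dots\wedge v_k .
\]
Its eigenvalues are the sums $a_I$. The matrix
\begin{equation}
\bL_k(\bA):=t\,\bA\otimes\bI+u\,\bI\otimes\bA^{[k]}
\end{equation}
is therefore linear in $\bA$ and has the eigenvalues $p_{I,i}$. In particular, $\bL_k$ preserves positive definiteness and semidefiniteness, and $\bL_k(\bA)$ is invertible when $\bA+\bA^\dag\succ0$.

By~(\ref{eq:distinct}), the product $\Delta(a)\prod_{I,i}p_{I,i}^{KN}\,\Psi_k(\diag(a))$ is a polynomial in $a$ and $u$. It is alternating in $a$, so it equals $\Delta(a)$ times a symmetric polynomial. A symmetric polynomial in the eigenvalues is a polynomial in the entries. Consequently
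\begin{equation}\label{eq:rat}
\Psi_k(\bA)=\frac{\mathcal{P}_k(\bA,u)}{(\det\bL_k(\bA))^{KN}}
\end{equation}
for a polynomial $\mathcal{P}_k$ and all Hermitian $\bA\succ0$. These matrices form an open subset of a real form of $\mathbb{C}^{K\times K}$. By the identity theorem, (\ref{eq:rat}) holds on the whole convex domain $\bA+\bA^\dag\succ0$, and we use it to define $\Psi_k$ elsewhere. Explicitly, $\Psi_k(\bA)$ is the right side of~(\ref{eq:distinct}) without the factor $(\det\bA)^N$, evaluated at the complex eigenvalues of $\bA$ and extended to repeated eigenvalues by continuity.

Now let $\bA=\bS^{-1}$ and let $\bM$ have rank $r\geq1$. Multiplying $\bX$ on the right by a unitary matrix does not change $\bR$. We may thus assume $\bM=[\bM_0,\mathbf{0}]$, where $\bM_0$ is $K\times r$ and $\bM_0\bM_0^\dag=\bM\bM^\dag$. Put
\[
\bC=\bA\bM_0,\qquad \bO=\bM_0^\dag\bA\bM_0 .
\]
The density of $\bX$ is the central density times $\exp(-\tr\bO+2\,\mathrm{Re}\tr\bM^\dag\bA\bX)$. We replace $\bX$ by $\bX\bV$ and average over $\bV\in\mathrm{U}(N)$, using the formula of James~\cite{James}:
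\[
\int_{\mathrm{U}(N)}\e^{2\,\mathrm{Re}\tr\bM^\dag\bA\bX\bV}\dd\bV={}_0F_1(N;\bC^\dag\bR\bC),\qquad
{}_0F_1(N;\bY)=\sum_\kappa\frac{f^\kappa\,s_\kappa(\bY)}{|\kappa|!\,[N]_\kappa}.
\]
Here $\kappa$ runs over partitions with at most $r$ parts, $s_\kappa$ is the Schur polynomial in the eigenvalues, $f^\kappa$ counts standard Young tableaux, and $[N]_\kappa=\prod_{i=1}^r(\kappa_i+N-i)!/(N-i)!$. The result is
\begin{equation}\label{eq:tilt}
S_k(u)=\frac{(\det\bA)^N\e^{-\tr\bO}}{\pi^{KN}}\int\varphi(\bR)\,\e^{-\tr\bA\bR}\,{}_0F_1(N;\bC^\dag\bR\bC)\,\dd\bX .
\end{equation}

We next use the compact form of the Laplace representation of the matrix Bessel function; compare~\cite{Herz,SW}. For any $\rho>0$ and $\bZ=\rho\bV$,
\begin{equation}\label{eq:bessel}
{}_0F_1(N;\bY)=\gamma_{N,r}\int_{\mathrm{U}(r)}\e^{\tr\bZ+\tr\bZ^{-1}\bY}(\det\bZ)^{r-N}\dd\bV,\qquad
\gamma_{N,r}=\prod_{i=1}^r\frac{(N-i)!}{(r-i)!}.
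\end{equation}
To verify this, expand both exponentials by $\e^{\tr\bZ}=\sum_\tau f^\tau s_\tau(\bZ)/|\tau|!$. By orthogonality of characters, the integral of $s_\tau(\bZ)(\det\bZ)^{r-N}s_\kappa(\bZ^{-1}\bY)$ vanishes unless $\tau_i=\kappa_i+N-r$ for all $i\leq r$. In that case it equals $s_\kappa(\bY)/s_\tau(\bI_r)$. The hook-content formula~\cite{Macdonald} gives $f^\tau/|\tau|!=s_\tau(\bI_r)/[r]_\tau$, and $[r]_\tau=\gamma_{N,r}[N]_\kappa$. This proves~(\ref{eq:bessel}).

Choose $\rho>\|\bO\|$, the spectral norm. Since $\bC\bC^\dag\preceq\|\bO\|\bA$, the Hermitian part of $\bA-\bC\bZ^{-1}\bC^\dag$ is at least $(1-\|\bO\|/\rho)\bA$ for every $\bV$. We may therefore insert~(\ref{eq:bessel}) into~(\ref{eq:tilt}) and exchange the integrals:
\begin{equation}\label{eq:general}
S_k(u)=\gamma_{N,r}(\det\bA)^N\e^{-\tr\bO}\int_{\mathrm{U}(r)}\e^{\tr\bZ}(\det\bZ)^{r-N}\,\Psi_k\big(\bA-\bC\bZ^{-1}\bC^\dag\big)\dd\bV,\qquad\bZ=\rho\bV .
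\end{equation}

For $r=1$ write
\begin{equation}\label{eq:rankone}
\bM\bM^\dag=\omega\,\bmu\bmu^\dag,\qquad \bmu^\dag\bA\bmu=1,\qquad \bB=\bA\bmu\bmu^\dag\bA,
\end{equation}
so that $\omega=\tr\bM^\dag\bS^{-1}\bM$ is the total signal-to-noise ratio. With $\rho=2\omega$ and $\bZ=\omega z$, formula~(\ref{eq:general}) reads
\begin{equation}\label{eq:contour}
S_k(u)=\frac{\omega^{1-N}}{2\pi\mathrm{i}}\oint_{|z|=2}\e^{-(1-z)\omega}\,G_k(z)\,\dd z,\qquad
G_k(z)=(N-1)!\,(\det\bA)^Nz^{-N}\,\Psi_k(\bA-\bB/z).
\end{equation}
By~(\ref{eq:rat}), $G_k$ is rational in $z$ and $u$. Its poles in $z$ lie in the set
\[
\Theta_k=\{0\}\cup\big\{\text{eigenvalues of }\bL_k(\bA)^{-1}\bL_k(\bB)\big\}.
\]
The Cauchy--Schwarz inequality gives $0\preceq\bB\preceq\bA$. Hence $0\preceq\bL_k(\bB)\preceq\bL_k(\bA)$ and $\Theta_k\subset[0,1]$. The residue theorem now completes the proof of the following result.

\begin{theorem}\label{thm:noncentral}
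In model~(\ref{eq:model}), let $\bS$ be positive definite and let $\bM$ have rank $r\geq1$. Then $P(U_\ell>u)$ is given by~(\ref{eq:IE}), where $S_k(u)=0$ for $ku\geq1$ and $S_k(u)$ is given by~(\ref{eq:general}), with any $\rho>\|\bO\|$, for $ku<1$. If $r=1$ and $ku<1$, then in the notation~(\ref{eq:rankone}) we have the finite sum
\begin{equation}\label{eq:finite}
S_k(u)=\sum_{\theta\in\Theta_k}\e^{-(1-\theta)\omega}\sum_{n\geq0}\frac{g_{\theta,n}}{n!}\,\omega^{\,n+1-N},
\end{equation}
where $g_{\theta,n}$ is the coefficient of $(z-\theta)^{-n-1}$ in the partial fraction expansion of $G_k$. The numbers $\theta\in[0,1]$ and $g_{\theta,n}$ do not depend on $\omega$ and are piecewise algebraic in $u$.
\end{theorem}

For $\bS=\bI$ we have $\Theta_k\subseteq\{0,u,t,t+u\}$. Only the exponentials $\e^{-\omega}$, $\e^{-(1-u)\omega}$, $\e^{-ku\omega}$ and $\e^{-(k-1)u\omega}$ can then occur in $S_k$.

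The two theorems cover the usual single-source model $\bX=\mathbf{h}\mathbf{s}^\dag+\bS^{1/2}\bG$ with a fixed channel $\mathbf{h}$. For a deterministic signal $\mathbf{s}$, (\ref{eq:finite}) applies with $\omega=\|\mathbf{s}\|^2\mathbf{h}^\dag\bS^{-1}\mathbf{h}$. For a standard Gaussian signal independent of the noise, (\ref{eq:main}) applies with covariance $\bS+\mathbf{h}\mathbf{h}^\dag$.

\subsection{Limits to Simplification}

The CDF of $\lambda_1$ for a central matrix with $K\leq N$ is a single $K\times K$ determinant, namely~(\ref{eq:det}) at $\xi=-1$, $s=0$. We now ask whether the sum over $I$ in~(\ref{eq:distinct}) can collapse in a similar way.

Fix $k<\min(K,N)$. On $1/(k+1)<u<1/k$ we have $P(U_1>u)=S_1-S_2+\dots\pm S_k$, and we look for poles of this rational function of $u$. Write
\[
p_{I,i}=a_i(1-u\,v_{I,i}),\qquad v_{I,i}=\sum_{l\in I\setminus\{i\}}\Big(1-\frac{a_l}{a_i}\Big).
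\]
Take $|I|=k$ and $i\notin I$. As a function of $a$, $v_{I,i}$ is non-constant. It differs from every other $v_{I',i'}$ with $|I'|\leq k$, because equality forces $i'=i$ and $I'\setminus\{i\}=I$. For almost all $a$, the point $u^*=1/v_{I,i}$ is therefore finite and is a zero of no other $p_{I',i'}$. Also $t\neq0$ at $u^*$, since $v_{I,i}<k$.

In~(\ref{eq:distinct}), the highest power of $1/p_{I,i}$ is $N-k+m=(k+1)(N-k)$. Apart from factors that are finite and nonzero at $u^*$, its coefficient is
\[
W(u)=\sum_J\frac{h_m(t\beta_j+u\beta_J:j\notin J)}{\Delta_J(\beta)} .
\]
This polynomial in $u$ does not depend on $a$, and
\[
W(1/k)=\binom{m+N-k-1}{m}k^{-m}\sum_J\frac{\beta_J^m}{\Delta_J(\beta)} .
\]
The last sum is, up to sign, the classical degree of the Grassmannian. We check that it is nonzero. Expand $\beta_J^m=\sum_{|\kappa|=m}f^\kappa s_\kappa(\beta_j:j\in J)$. By the Laplace expansion,
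\[
\sum_J\frac{s_\kappa(\beta_j:j\in J)}{\Delta_J(\beta)}=\pm\frac{\det[\beta_j^{e_n}]}{\Delta(\beta)},
\]
where the $N$ exponents $e_n$ are $\kappa_l+k-l$ for $1\leq l\leq k$, together with $0,\dots,N-k-1$. They add up to $\binom N2$, so they are distinct only if they are $0,\dots,N-1$. This happens only for the rectangle $\kappa=(N-k,\dots,N-k)$, which contributes $\pm f^\kappa\neq0$.

Thus $W$ has finitely many zeros, and $W(u^*)\neq0$ for almost all $a$. Each of the $(K-k)\binom Kk$ pairs $(I,i)$ then produces its own pole of order $(k+1)(N-k)$. This proves the next statement.

\begin{proposition}\label{prop:degree}
Let $\bM=\mathbf{0}$ and $1\leq k<\min(K,N)$. For Lebesgue-almost all $\bS$, the CDF of $U_1$ on $(1/(k+1),1/k)$, written in lowest terms, has a denominator of degree at least
\[
(k+1)(N-k)(K-k)\binom Kk .
\]
\end{proposition}

For $k=\lfloor\min(K,N)/2\rfloor$ this is exponential in $\min(K,N)$. So the CDF cannot in general be a determinant of polynomial size whose entries are rational functions of $u$ of polynomial degree.

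Finally we ask whether a finite sum like~(\ref{eq:finite}) exists for means of higher rank. Let $\bM=\sqrt\omega\,\bM_1$, where $\bM_1$ has rank at least two and a simple largest singular value. Regard
\[
\bY=\bS^{-1/2}\bX/\sqrt\omega=\bY_0+\bG/\sqrt\omega,\qquad\bY_0=\bS^{-1/2}\bM_1,
\]
as a point of $\mathbb{R}^{2KN}$. By scale invariance, $U_1=\psi(\bY)$ for a function $\psi$ that does not depend on $\omega$. It is smooth near $\bY_0$ because the largest singular value is simple. Increasing that singular value increases $U_1$ at a positive rate, because the rank is at least two. Hence $\nabla\psi(\bY_0)\neq0$.

Choose $g_0>0$ and a small $\eta>0$ such that, within distance $3\eta$ of $\bY_0$, the gradient of $\psi$ has norm at least $g_0$ and the Hessian has norm at most $g_0/\eta$. For $u>\psi(\bY_0)$ close enough to $\psi(\bY_0)$, the distance $\delta$ from $\bY_0$ to $\{\psi>u\}$ satisfies $0<\delta<\eta$. Let $\bY_1$ be a nearest point of the closure of this set. Then $\psi(\bY_1)=u$ and $\bY_1=\bY_0+\delta\mathbf{n}$, where $\mathbf{n}$ is a unit vector, $\nabla\psi(\bY_1)=g\mathbf{n}$ and $g\geq g_0$. Taylor's theorem gives
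\[
\big|\psi(\bY_1+\mathbf{w})-u-g\langle\mathbf{w},\mathbf{n}\rangle\big|\leq\frac{g\|\mathbf{w}\|^2}{2\eta},\qquad\|\mathbf{w}\|\leq2\eta .
\]
Let $\mathcal{B}_\pm$ be the open balls of radius $\eta$ centred at $\bY_1\pm\eta\mathbf{n}$. They are described by $\|\mathbf{w}\|^2<\pm2\eta\langle\mathbf{w},\mathbf{n}\rangle$. So $\psi>u$ on $\mathcal{B}_+$ and $\psi<u$ on $\mathcal{B}_-$, and
\begin{equation}\label{eq:sandwich}
P(\bY\in\mathcal{B}_+)\leq P(U_1>u)\leq P(\bY\notin\mathcal{B}_-).
\end{equation}
The two centres are at distances $x_0=\eta\pm\delta>0$ from $\bY_0$. The distance of $\bY$ from either centre has the non-central chi density
\[
2\omega x\,(x/x_0)^{KN-1}\e^{-\omega(x^2+x_0^2)}\,\mathrm{I}_{KN-1}(2\omega xx_0),
\]
where the modified Bessel function satisfies $\mathrm{I}_\nu(z)\sim\e^z/\sqrt{2\pi z}$ as $z\to\infty$. Uniformly for $x\geq\eta/2$ and $\omega\geq1$, this density lies between two positive constant multiples of $\omega^{1/2}x^{KN-1/2}\e^{-\omega(x-x_0)^2}$. For the lower bound in~(\ref{eq:sandwich}), integrate over $(\eta/2,\eta)$ with $x_0=\eta+\delta$. For the upper bound, integrate over $(\eta,\infty)$ with $x_0=\eta-\delta$. Both integrals are governed by the endpoint $x=\eta$, and we obtain constants $C_1,C_2>0$ with
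\[
C_1\,\omega^{-1/2}\e^{-\delta^2\omega}\leq P(U_1>u)\leq C_2\,\omega^{-1/2}\e^{-\delta^2\omega},\qquad\omega\geq1 .
\]
A nonzero finite sum of terms $c\,\omega^n\e^{-\nu\omega}$, with $n$ an integer and $\nu$ real, is asymptotic to a single such term. It cannot have a half-integer power of $\omega$ in its order of magnitude. We arrive at the following result.

\begin{proposition}\label{prop:rank}
Let $\bS$ be positive definite and $\bM=\sqrt\omega\,\bM_1$, where $\bM_1$ has rank at least two and a simple largest singular value. For every $u$ in some non-empty open interval, $P(U_1>u)$ is not a finite linear combination of the functions $\omega^n\e^{-\nu\omega}$, $n\in\mathbb{Z}$, $\nu\in\mathbb{R}$.
\end{proposition}

\section{Numerical Results}\label{sec:num}

The following examples are direct evaluations of the formulas. They involve no simulation and are not used in the proofs.

For $K=N=2$ in the null case, (\ref{eq:d}) gives $(d_{1,0},d_{1,1},d_{1,2})=(2,0,2)$ and $d_{2,0}=1$. Then~(\ref{eq:c}) returns the known density $f_{\lambda_1}(x)=\e^{-x}(x^2-2x+2)-2\e^{-2x}$. For zero mean, general $\bS$ and $1/2<u<1$, formula~(\ref{eq:distinct}) simplifies to
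\begin{equation}
F_0(u):=P(U_1\leq u)=\frac{(2u-1)^3(\det\bA)^2}{Q(\bA)^2},\qquad
Q(\bA)=u(1-u)(\tr\bA)^2+(2u-1)^2\det\bA .
\end{equation}
Now add a rank-one mean as in~(\ref{eq:rankone}), and let $\theta_1,\theta_2$ be the roots of the quadratic $Q(z\bA-\bB)$. The derivation of~(\ref{eq:contour}) applies equally to $1-\varphi$. For $\theta_1\neq\theta_2$ it gives
\begin{equation}
P(U_1\leq u)=F_0(u)\,\e^{-\omega}\left[\frac{\theta_1^2\e^{\omega\theta_1}+\theta_2^2\e^{\omega\theta_2}}{(\theta_1-\theta_2)^2}
-\frac{2\theta_1\theta_2\big(\e^{\omega\theta_1}-\e^{\omega\theta_2}\big)}{\omega(\theta_1-\theta_2)^3}\right].
\end{equation}
For instance, $\bA=\diag(1,3)$, $\bmu=(1/2,1/2)^T$ and $u=3/4$ give $F_0=2/25$ and $\theta_{1,2}=(12\pm\sqrt{19})/20$.

For $K=N=3$, zero mean and $\bA=\diag(1,2,3)$, the three terms of~(\ref{eq:distinct}) at $u=1/2$ give
\begin{equation}\label{eq:check}
P(U_1>1/2)=\frac54-\frac7{25}+\frac7{250}=\frac{499}{500}.
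\end{equation}
This value can be checked independently. Here $\bR$ has density proportional to $\e^{-\tr\bA\bR}$. For $1/3<u\leq1/2$, the linear map $\bR\mapsto u(\tr\bR)\bI-\bR$ takes $\{\bR\succ0,\ U_1<u\}$ onto the whole positive definite cone, and its determinant has modulus $3u-1$. Hence
\[
P(U_1\leq u)=(3u-1)^8\prod_{i=1}^3\Big(\frac{a_i}{u\tr\bA-(3u-1)a_i}\Big)^3,\qquad \frac13<u\leq\frac12 .
\]
At $u=1/2$ this equals $1/500$, in agreement with~(\ref{eq:check}). For generic $a$ its denominator has degree $9$, which is the bound of Proposition~\ref{prop:degree} for $k=2$. At $u=1/3$, formula~(\ref{eq:distinct}) gives $S_1\approx1.09564$ and $S_2=P(U_2>1/3)\approx0.09564$. These agree with $P(U_1>1/3)=S_1-S_2=1$.

\section{Conclusions}\label{sec:conc}

We derived the exact distribution of the SLE, and of every other scaled ordered eigenvalue, for complex Wishart matrices with arbitrary dimensions, mean and positive definite covariance. For zero mean the CDF is piecewise rational with closed-form coefficients. For a rank-one mean it is a finite sum of elementary terms. For higher rank it is an integral over a unitary group whose size is that rank, and for generic means no finite sum of the rank-one type exists. The derivation uses the determinantal structure of complex matrices and does not cover real data.

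\end{document}
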